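# Measuring the causal interaction between the subnetworks of a large nonlinear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bulk information flow between two subsystems has a closed form, but evaluating it requires the drift and the joint density. This study determines how accurately it can be measured when the system is large, nonlinear and unknown. The drift is Lipschitz, the noise is additive, and the density is well conditioned but need not be Gaussian. If the source and the rest of the network act additively on the target, the best possible error per node from $K$ observations in dimension $n$ is of order $\log n/\log K$. An accuracy $\epsilon$ thus costs $n^{\Theta(1/\epsilon)}$ observations, and there is no exponential curse of dimensionality. Without additivity the optimal error is of order $\log n/\log K+\sqrt\iota$, where $\iota$ is the conditional mutual information per node between the source and the rest, given the target. The second term persists for exponentially long records, because the flow then depends on the drift at states that the system does not visit. A projected flow removes this defect. It obeys nil causality, equals the original flow for additive coupling, and can be estimated at the optimal rate for every Lipschitz drift.

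## I. Introduction

Many questions about a complex system concern the influence of one large part on another, such as two brain regions or two sectors of the climate system. The parts have very many components, they are embedded in a still larger system, and their equations are nonlinear and unknown. Can their interaction be measured from a feasible amount of data?

One may replace each part by its average or by its leading principal component, but the experiments of Liang [1] show that such proxies can give the wrong causal picture. One may fit a linear model, which discards the nonlinear interaction. One may also estimate the drift and the density by local smoothing, which takes a number of observations exponential in the dimension.

Information flow was introduced in [2], derived for general systems in [3], and extended to subsystems in [1]. Its linear estimator [1, 4] now has a large-sample theory [5]. For nonlinear systems, Pires, Docquier and Vannitsem [6] evaluate the flow once the dynamical terms have been specified or fitted. Yang and Cheng [7] treat partially observed systems with known coefficients. Huang, Liang and Navarra [8] give a data-driven estimator for subsystems, based on a finite dictionary. To our knowledge there is neither an error bound for an unknown nonlinear system of growing dimension nor a lower bound on the data required. The objective of this study is to supply both, with matching orders.

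The main outside ingredient is a recent dimension-free polynomial approximation theorem [9], announced by Bizeul and Klartag. Such a bound leads to the rate $\log n/\log K$ in Lipschitz regression [10]. We also use score matching [11], alternating conditional expectations [12], and the product form of the bias familiar from semiparametric statistics [13]. One lower bound uses the second moment method for spin glasses [14]. The other rests on an extrapolation effect related to that noted by Hooker [15] for variable importance.

The paper proceeds as follows. Section II gives the setting and derives the projected flow. Section III obtains polynomial formulas and their estimators. Section IV shows, with systems having preset causal relations, that the error bounds cannot be improved. Section V is a summary.

## II. Information flow between two subspaces of a nonlinear system

Consider the system
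$$d\mathbf x=\mathbf F(\mathbf x)\,dt+G^{1/2}d\mathbf w,\qquad \mathbf x=(a,b,z)\in\mathbb R^n ,$$
with a constant noise covariance $G$. Here $a$, $b$ and $z$ are the states of the source $A$, the target $B$ and the remainder $Z$, which may be empty. Put $m=\dim B$, and let $\rho=e^{-V}$ be the density of $\mathbf x$ at the time of interest.

Expectation under $\rho$ is written $E$. For a group of variables $S$, the marginal density is $\rho_S=e^{-V_S}$, and $E_S$, $\mathrm{Var}_S$, $\mathrm{Cov}_S$ are conditional on $S$. We put $\|u\|^2=E|u|^2$ and $\|u\|_{1,2}^2=\|u\|^2+\|\nabla u\|^2$.

For constant $G$ the noise term in Theorem II.1 of [1] vanishes, and the flow from $A$ to $B$ is
$$T=-\sum_{i\in B}\int\rho(a|b)\,\partial_i(F_i\rho_{BZ})\,d\mathbf x=\sum_{i\in B}\int F_i\,\psi_i\,d\nu, \tag{1}$$
where
$$\psi_i=\partial_i\log\rho(a|b)=\partial_iV_B-\partial_iV_{AB},\qquad \nu=\rho(a|b)\,\rho_{BZ}(b,z).$$
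We take (1) as the definition. Note that $E_B\psi_i=0$. Note also that the drift is averaged over $\nu$, which differs from $\rho$ unless the conditional mutual information $\mathcal I=I(A;Z\,|\,B)$ is zero.

Fix $\kappa\ge1$. The class $\mathcal M$ consists of the systems with the following properties.

1. $V$ is smooth, $\nabla^2V$ has operator norm at most $\kappa$, and $|V-V_0|\le\kappa$ for some $V_0$ with $\nabla^2V_0\succeq\kappa^{-1}\mathrm{Id}$.
2. $\mathbf F$ is $\kappa$-Lipschitz, and $\kappa^{-1}\mathrm{Id}\preceq G\preceq\kappa\,\mathrm{Id}$.

No sparsity, weak coupling or reversibility is assumed, and $\rho$ may have several modes. The letters $c,C$ denote positive constants depending only on $\kappa$ and on the time step $\Delta t$ of Section III.

A function is *additive* if it has the form $f(a,b)+h(b,z)$ with $f,h\in L^2(\rho)$. The coupling is additive if every $F_i$, $i\in B$, is additive. This covers all systems with $Z$ empty and all pairwise networks $F_i=\sum_jf_{ij}(x_i,x_j)$.

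Every marginal or conditional $\mu$ of $\rho$ is within a factor $e^{2\kappa}$ of a $\kappa^{-1}$-strongly log-concave density. Hence, by the theorems of Bakry–Émery, Holley–Stroock and Otto–Villani [16], it satisfies the Poincaré and transport inequalities
$$\mathrm{Var}_\mu u\le C\int|\nabla u|^2d\mu,\qquad W_2^2(\mu',\mu)\le C\,D(\mu'\|\mu), \tag{2}$$
and its Lipschitz functions are sub-Gaussian. Here $W_2$ is the Wasserstein distance and $D$ is the relative entropy.

Differentiating a conditional expectation gives
$$\nabla E_Su=E_S\nabla_Su-\mathrm{Cov}_S(u,\nabla_SV),\qquad|\mathrm{Cov}_S(u,\nabla_SV)|^2\le C\,\mathrm{Var}_Su. \tag{3}$$
The inequality follows from Cauchy–Schwarz and from (2) applied to $v\cdot\nabla_SV$, for unit vectors $v$. Since $\nabla V_S=E_S\nabla_SV$, it follows that
$$-C\,\mathrm{Id}\preceq\nabla^2V_S\preceq\kappa\,\mathrm{Id},\qquad\|E_Su\|_{1,2}\le C\|u\|_{1,2},\qquad\|\psi_i\|_{1,2}\le C. \tag{4}$$

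Now regard (1) as a weighted average $\sum_iE[F_iw_i]$, with $w_i=\psi_i\nu/\rho$. This weight satisfies
$$E_{AB}w_i=\psi_i,\qquad E_{BZ}w_i=0. \tag{5}$$
The first condition fixes the flow when $Z$ does not act on $B$. The second is the principle of nil causality: the flow vanishes when $A$ does not act on $B$. In high dimension the ratio $\nu/\rho$ can be exponentially large, so we look for a better solution of (5).

**Lemma II.1.** *Let $u(a,b)$ and $v(b,z)$ satisfy $E_Bu=E_Bv=0$. There is a unique additive function $w$ with $E_{AB}w=u$ and $E_{BZ}w=v$. It can be written as $f(a,b)+h(b,z)$ with*
$$\|f\|_{1,2}+\|h\|_{1,2}\le C\big(\|u\|_{1,2}+\|v\|_{1,2}\big).$$
*If $v=0$, then $\|w-u\|\le C\|E_{BZ}u\|$.*

*Proof.* The difference of two solutions is additive and orthogonal to every additive function, so it is zero. By symmetry and linearity we may take $v=0$.

Put $u'=E_{BZ}u$. Then $E_Bu'=0$, and $u$ does not depend on $z$. By (2) for $\rho(z|b)$ and by (3),
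$$\|u'\|^2\le C\|\nabla_zu'\|^2\le C\,E\,\mathrm{Var}_{BZ}u=C\big(\|u\|^2-\|u'\|^2\big).$$
Thus $\|u'\|\le\theta\|u\|$ for some $\theta<1$ depending only on $\kappa$.

Applying (3) to $E_Bu=0$ gives $\|E_B\nabla_bu\|\le C\|u\|$. Applying the contraction to each component of $\nabla_bu-E_B\nabla_bu$, and using (3) again, we obtain
$$\|\nabla u'\|\le\|E_{BZ}\nabla_bu\|+C\|u\|\le\theta\|\nabla u\|+C\|u\|.$$
The same estimates hold with $A$ and $Z$ exchanged.

Define $u_0=u$, and let $u_{j+1}=E_{BZ}u_j$ for even $j$ and $u_{j+1}=E_{AB}u_j$ for odd $j$. Then $\|u_j\|_{1,2}\le C(1+j)\theta^{j}\|u\|_{1,2}$. Put
$$f=\sum_{j\text{ even}}u_j,\qquad h=-\sum_{j\text{ odd}}u_j,\qquad w=f+h .$$
The sums telescope to give $E_{AB}w=u$ and $E_{BZ}w=0$. Finally, $\|w-u\|\le\|u_1\|/(1-\theta)$. ∎

Let $r_i$ be the additive solution of (5), and define the *projected flow*
$$T^*=\sum_{i\in B}T_i^*,\qquad T_i^*=E[F_ir_i]. \tag{6}$$

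Apply the lemma also to $u=E_{AB}F_i-E_BF_i$ and $v=E_{BZ}F_i-E_BF_i$. The function $\Pi F_i=E_BF_i+w$ has the same conditional expectations given $AB$ and given $BZ$ as $F_i$. It is therefore the orthogonal projection of $F_i$ on the additive functions. When $EF_i=0$, the lemma and (4) give
$$\Pi F_i=f_i^\circ(a,b)+h_i^\circ(b,z),\qquad\|f_i^\circ\|_{1,2}+\|h_i^\circ\|_{1,2}\le C. \tag{7}$$

**Theorem II.2.** *For a system in $\mathcal M$ the following hold.*

1. *$r_i$ is the unique solution of (5) of least $L^2$ norm.*
2. *If the drift of $B$ does not depend on $a$, then $T^*=0$.*
3. *$T^*$ is the flow (1) of the drift $(\Pi F_i)_{i\in B}$. In particular $T^*=T$ for additive coupling.*
4. *$|T-T^*|\le C\sqrt{m\,\mathcal I}$.*

*Proof.* Any square-integrable solution of (5) differs from $r_i$ by a function orthogonal to all additive functions. This gives the first claim. The second follows from $E_{BZ}r_i=0$. For the third, $E[F_ir_i]=E[(\Pi F_i)r_i]$, and both $\int(f+h)\psi_i\,d\nu$ and $E[(f+h)r_i]$ equal $E[f\psi_i]$.

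For the last claim let $T^\circ=E[\mathbf F_B\cdot\psi]$, where $\mathbf F_B$ and $\psi$ collect the components $i\in B$. Then
$$T-T^\circ=E\Big[\psi\cdot\int\mathbf F_B(a,b,z')\big(\rho(z'|b)-\rho(z'|a,b)\big)dz'\Big].$$
The inner integral has length at most $\kappa W_2(\rho(z|a,b),\rho(z|b))$. By (2), its mean square is at most $C\mathcal I$. As $\|\psi\|^2\le Cm$, we get $|T-T^\circ|\le C\sqrt{m\mathcal I}$.

Likewise $\psi$ is a $C$-Lipschitz map by (4), and
$$E_{BZ}\psi=\int\psi\,\big(\rho(a|b,z)-\rho(a|b)\big)da .$$
Hence $\|E_{BZ}\psi\|^2\le C\mathcal I$, and Lemma II.1 gives $\sum_i\|r_i-\psi_i\|^2\le C\mathcal I$. The functions $r_i-\psi_i$ have mean zero, and $\sum_{i\in B}\mathrm{Var}\,F_i\le Cm$. Cauchy–Schwarz now gives $|T^\circ-T^*|\le C\sqrt{m\mathcal I}$. ∎

## III. Polynomial formulas for the information flow and their estimation

Let $\mathcal P_k(S)$ be the polynomials of degree at most $k\ge1$ in the variables of $S$. Let $\pi_k$ be the orthogonal projection on $\mathcal P_k(S)$ in $L^2(\rho_S)$. We use two published results.

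* **Approximation** [9, Theorem 1.1]. If $\mu$ is 1-strongly log-concave on $\mathbb R^d$ and $u$ is smooth, some polynomial $P$ of degree at most $k$ satisfies
$$\int(u-P)^2d\mu\le\frac1{k+1}\int|\nabla u|^2d\mu .$$
* **Moment comparison** [17]. If $\mu$ is log-concave and $P$ has degree at most $k$, then $\|P\|_{L^4(\mu)}\le C^k\|P\|_{L^2(\mu)}$, with an absolute constant $C$.

By rescaling and comparison of densities, both hold for every $\rho_S$ with constants depending on $\kappa$. The first extends by density to all $u$ with $\|u\|_{1,2}<\infty$.

**Lemma III.1.** *For functions $u$ of $S$ and for $P\in\mathcal P_k(S)$,*
$$\|u-\pi_ku\|\le Ck^{-1/2}\|\nabla u\|,\qquad\|\nabla\pi_ku\|\le C\|\nabla u\|,\qquad\|\nabla P\|\le\sqrt{\kappa k}\,\|P\|.$$

*Proof.* The first bound is the approximation theorem. Let $L=-\Delta+\nabla V_S\cdot\nabla$, so that $E[uLP]=E[\nabla u\cdot\nabla P]$.

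We prove the third bound by induction on $k$; it is trivial for constants. Apply the bound for degree $k-1$ to each $\partial_lP$. Bochner's identity and (4) then give
$$\|LP\|^2=\|\nabla^2P\|^2+E[\nabla P\cdot\nabla^2V_S\nabla P]\le\kappa k\,\|\nabla P\|^2.$$
Together with $\|\nabla P\|^2\le\|P\|\,\|LP\|$, this completes the induction.

For the second bound take $P=\pi_ku$. Then
$$\|\nabla P\|^2=E[\nabla u\cdot\nabla P]-E[(u-P)LP]\le C\|\nabla u\|\,\|\nabla P\|.\qquad∎$$

For each $i\in B$ we solve two quadratic problems, with $\lambda=1/k$:
$$(f_i,h_i)=\mathop{\rm argmin}_{f\in\mathcal P_k(AB),\ h\in\mathcal P_k(BZ)}\ \Big\{E(F_i-f-h)^2+\lambda\|f\|_{1,2}^2\Big\}, \tag{8}$$
$$s_i=\mathop{\rm argmin}_{s\in\mathcal P_k(B)}\ E\big[s^2-2\,\partial_is\big]. \tag{9}$$
Integration by parts shows that $s_i=\pi_k\partial_iV_B$. Define
$$T^{(k)}=\sum_{i\in B}T_i^{(k)},\qquad T_i^{(k)}=E\big[f_is_i-\partial_if_i\big]. \tag{10}$$
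No density appears in (8)–(10), only moments.

If one takes $k=1$ and lets $\lambda\to0$, then $s_i=[\Sigma_{BB}^{-1}(b-Eb)]_i$, where $\Sigma$ is the covariance matrix. Formula (10) becomes $\mathrm{tr}(J_{BA}\Sigma_{AB}\Sigma_{BB}^{-1})$, with $J$ the least-squares drift matrix. This is the linear formula of [1].

We now compare $T_i^{(k)}$ with $T_i^*$. Adding a constant to $F_i$ changes only $h_i$, so assume $EF_i=0$. Put $e=\Pi F_i-f_i-h_i$.

Since $F_i-\Pi F_i$ is orthogonal to additive functions, $F_i$ may be replaced by $\Pi F_i$ in (8). Use $(\pi_kf_i^\circ,\pi_kh_i^\circ)$ as a competitor. By (7) and Lemma III.1, $\|e\|^2+\lambda\|f_i\|_{1,2}^2\le C/k$. Therefore
$$\|e\|\le Ck^{-1/2},\qquad\|f_i\|_{1,2}\le C. \tag{11}$$

By (4) and Lemmas II.1 and III.1, there are $p\in\mathcal P_k(AB)$ and $q\in\mathcal P_k(BZ)$ with $\|r_i-p-q\|\le Ck^{-1/2}$ and $\|p\|_{1,2}\le C$. The normal equations of (8) give $E[e(p+q)]=\lambda\langle f_i,p\rangle_{1,2}$. Using (5) and (11),
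$$T_i^*-E[f_i\psi_i]=E[e\,r_i]=E[e(r_i-p-q)]+\lambda\langle f_i,p\rangle_{1,2}=O(1/k).$$

Next, integration by parts gives $E[f_i\psi_i]=E[f_i\,\partial_iV_B-\partial_if_i]$. The function $\partial_iV_B-s_i$ depends only on $b$ and is orthogonal to $\mathcal P_k(B)$. Hence
$$E[f_i\psi_i]-T_i^{(k)}=E\big[(E_Bf_i-\pi_kE_Bf_i)(\partial_iV_B-\pi_k\partial_iV_B)\big].$$
Each factor has norm $O(k^{-1/2})$, by (4), (11) and Lemma III.1. We have proved the following.

**Theorem III.2.** *For every system in $\mathcal M$, in every dimension,*
$$|T_i^{(k)}-T_i^*|\le C/k\quad(i\in B),\qquad\text{so that}\qquad|T^{(k)}-T^*|\le Cm/k .$$

Suppose now that only data are available, of one of two kinds.

* **Ensemble data.** There are $K$ independent pairs $(\mathbf x,\dot{\mathbf x})$, with $\mathbf x\sim\rho$ and $\dot{\mathbf x}=\mathbf F(\mathbf x)+\xi$, where $\xi\sim N(0,G/\Delta t)$ is independent of $\mathbf x$. This is the Euler observation model used in [5].
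* **A stationary record.** The density $\rho$ is invariant, and one stationary path is observed on $[0,K]$.

Replace the moments in (8)–(10) by sample or time averages. The drift enters only through moments $E[F_i\phi]$. These are replaced by the average of $\dot x_i\phi(\mathbf x)$, or by the Itô integral $K^{-1}\int_0^K\phi\,dx_i$.

We have $|T_i^*|,|T_i^{(k)}|\le C_0$ for a constant $C_0$. Truncate each estimate $\hat T_i^{(k)}$ to $[-C_0,C_0]$, and set it to zero if a linear system is singular. Put $\hat T^{(k)}=\sum_i\hat T_i^{(k)}$. Expectation over the data is written $\mathbb E$.

**Theorem III.3.** *For either kind of data and every system in $\mathcal M$,*
$$\frac1m\,\mathbb E\big|\hat T^{(k)}-T^*\big|\le\frac Ck+\frac{n^{C_1k}}{\sqrt K},$$
*where $C_1$ depends only on $\kappa$ and $\Delta t$. With $k=\max\{1,\lfloor\log K/(4C_1\log n)\rfloor\}$ and $K\ge2$, the estimator $\hat T=\hat T^{(k)}$ satisfies*
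$$\frac1m\,\mathbb E|\hat T-T^*|\le C\,\frac{\log n}{\log K},\qquad\frac1m\,\mathbb E|\hat T-T|\le C\Big(\frac{\log n}{\log K}+\sqrt{\frac{\mathcal I}m}\Big). \tag{12}$$
*For additive coupling the term $\sqrt{\mathcal I/m}$ is absent.*

*Proof.* We may again assume $EF_i=0$. The estimator does not depend on the choice of bases, so we analyze it in $\rho$-orthonormal bases of the three polynomial spaces. Each has at most $(n+1)^k$ elements.

The moments needed are those of $\phi\phi'$, $\nabla\phi\cdot\nabla\phi'$, $\partial_i\phi$ and $F_i\phi$, for basis elements $\phi,\phi'$. By moment comparison and Lemma III.1, each of these functions has norm at most $C^k$. For ensemble data each empirical moment therefore has root mean square error at most $C^k/\sqrt K$.

The same holds for a stationary record. Indeed, with or without reversibility, the transition semigroup $P_t$ satisfies
$$\frac d{dt}\mathrm{Var}(P_tu)=-E[\nabla P_tu\cdot G\nabla P_tu]\le-c\,\mathrm{Var}(P_tu).$$
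Thus a time average of $u$ has variance at most $C\|u\|^2/K$. The martingale part of the Itô integral has variance $G_{ii}/K$.

Let $\mathcal D$ be the Euclidean norm of the list of all moment errors. Then $\mathbb E\mathcal D\le n^{Ck}/\sqrt K$.

The matrix of problem (9) is the identity. The matrix of problem (8) is at least $\mathrm{Id}/(3k)$, because
$$\|f\|^2+\|h\|^2\le2\|f+h\|^2+3\|f\|^2 .$$
Formula (10) is a sum of two products, each of at most five factors. Every factor is a moment array or the inverse of one of these two matrices, and has norm at most $n^{Ck}$.

If $\mathcal D\le c/k$, both inverses are stable, and $|\hat T_i^{(k)}-T_i^{(k)}|\le n^{Ck}\mathcal D$. Otherwise the same bound follows from the truncation. Taking expectations and using Theorem III.2 proves the first assertion.

If $\log K\ge4C_1\log n$, the stated choice of $k$ gives $n^{C_1k}/\sqrt K\le K^{-1/4}\le C/\log K$. In the other case the first bound in (12) follows from the truncation. The remaining assertions follow from Theorem II.2. ∎

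For a fixed accuracy the degree $k$ is fixed. The estimator then needs only linear systems of size polynomial in $n$.

## IV. Validation of the error bounds

We construct systems with preset causal relations that no method can tell apart. Throughout, $A$, $B$ and $Z$ each have dimension $m$, so $n=3m$, and $G=2\,\mathrm{Id}$. All the systems are stationary and belong to $\mathcal M$ once $\kappa$ exceeds an absolute constant $\kappa_0$.

### A. Decoupled or mutually coupled subsystems

**Theorem IV.1.** *Let $n\le K\le\exp(n^{1/3})$ and $m\to\infty$. There are two probability distributions on stationary, additively coupled systems in $\mathcal M$ with $\mathcal I=0$ such that:*

1. *under the first, $A$ and $B$ evolve independently, so that $T=0$;*
2. *under the second, $T\ge c\,m\log n/\log K$ with probability tending to one;*
3. *the total variation distance between the two laws of the ensemble data tends to zero.*

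*Proof.* Let $Z$ be an independent Ornstein–Uhlenbeck process, which we omit from the notation. Write $x=(a,b)$, and let $\gamma$ be the standard Gaussian measure. Put
$$k=\Big\lceil\frac{32\log(Km)}{\log m}\Big\rceil+4,\qquad\tau=(Km)^{-8},\qquad\beta=\frac{\varepsilon\sqrt m}k,$$
where $\varepsilon$ is a small absolute constant. Then $k\asymp\log K/\log n$ and $m^{1-k/4}\le\tau$. Also $e^{-c\sqrt m}\le\tau$ for large $m$. In this proof $\mathbb E$ includes the randomness of the system, and upper bound constants $C$ do not depend on $\varepsilon$.

*Step 1: two random potentials.* For points $x,x'$, let $s$ be the cosine of the angle between $a$ and $a'$, and $t$ that between $b$ and $b'$. Let $H_0$ and $H_1$ be centered Gaussian fields with covariances
$$\Gamma_0=\beta^2(s^{2k}+t^{2k}),\qquad\Gamma_1=2\beta^2s^kt^k .$$
They are Gaussian polynomials in $a/|a|$ and $b/|b|$. We take $H_0$ to be a function of $a$ plus an independent function of $b$. Write $H,\Gamma$ for either pair.

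In both cases $H(x)$ has variance $2\beta^2$. In both cases, too, the normalized gradient
$$\frac{\big(|a|\nabla_aH,\ |b|\nabla_bH\big)}{\beta\sqrt{2k}} \tag{13}$$
is standard normal on the $(2m-2)$-dimensional space tangent to the two spheres.

Suppose $|a|,|b|\ge\sqrt m/4$. A derivative of $H$ of order $l\le3$ along unit vectors then has standard deviation at most $C\beta(k/m)^{l/2}$. To see this, note that $\log s$ and $\log t$ vanish with their first derivatives at $x=x'$. Thus $2l$ differentiations of $s^kt^k$, $s^{2k}$ or $t^{2k}$ produce at most $l$ factors of $k$. Each differentiation contributes $O(m^{-1/2})$ by homogeneity.

*Step 2: a cutoff.* Put $R=\frac14\sqrt{m/k}$. Call $x$ *good* if $\sqrt m/2<|a|,|b|<2\sqrt m$ and, throughout the ball of radius $R$ about $x$,
$$\|\nabla^lH\|_{\rm op}\le C\varepsilon\,(m/k)^{1-l/2},\qquad l=0,1,2. \tag{14}$$

Consider the process $\nabla^lH(x+Ry)[v,\dots,v]$ for $|y|,|v|\le1$. By Step 1 its standard deviation is at most $C\beta(k/m)^{l/2}$, and that of an increment is at most this number times the distance between the parameters. Apply the Sudakov–Fernique inequality and Gaussian concentration [18]. Since $\beta\sqrt m=\varepsilon m/k$, they show that for each fixed $x$ in the shell, (14) fails with probability at most $Ce^{-m}$.

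By Lasry–Lions regularization [19], a bounded 1-Lipschitz function can be approximated within $R/10$ by a smooth 1-Lipschitz function with Hessian at most $C/R$, in any dimension. Apply this to the distance from the good set, truncated at $R$, and compose with a smooth step. We obtain a smooth $\chi$ with values in $[0,1]$ such that:

* $\chi=1$ near the good set, and $\chi$ is supported within distance $R$ of that set;
* $|\nabla\chi|\le C/R$ and $\|\nabla^2\chi\|_{\rm op}\le C/R^2$.

Then $\tilde H=\chi H$ satisfies (14) everywhere, with a larger $C$. For $H_0$ we treat the two summands separately, and call $x$ good if it is good for both.

Define
$$\rho=\frac{e^{\tilde H-\beta^2}\gamma}{N},\qquad\mathbf F=-x+\nabla\tilde H,$$
where $N$ is the normalizing constant. For small $\varepsilon$ this is a stationary system in $\mathcal M$. When $H=H_0$, the subsystems are independent.

*Step 3: the normalization.* A point drawn from $\gamma$ independently of $H$ is bad with probability at most $e^{-cm}$. Also $|\tilde H|\le C\varepsilon m$ and $\mathbb Ee^{2H}=e^{4\beta^2}$. For small $\varepsilon$, therefore,
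$$\mathbb E\int_{\rm bad}\big(e^H+e^{\tilde H}\big)d\gamma\le e^{-cm}. \tag{15}$$

Call two points *separated* if $|s|,|t|\le m^{-1/4}$; then $|\Gamma|\le\tau$. In general $|\Gamma|\le m(s^2+t^2)/16$. For independent points from $\gamma$, the cosines are independent and exceed $u$ in absolute value with probability at most $2e^{-mu^2/2}$. Hence
$$\iint_{\text{not separated}}e^{\Gamma}\,d\gamma\,d\gamma\le\tau,\qquad\iint e^\Gamma\,d\gamma\,d\gamma\le1+C\tau. \tag{16}$$
So $\int e^{H-\beta^2}d\gamma$ has mean one and variance at most $C\tau$. With (15) this gives $\mathbb E|N-1|\le C\sqrt\tau$.

For $H_1$ the same calculation applies at fixed $b$, where the covariance is $2\beta^2s^k$. It gives
$$\mathbb E\|\rho_B-\gamma\|_{\rm TV}\le C\sqrt\tau. \tag{17}$$

*Step 4: the data.* Let $P$ be the joint law of $H$ and the sample points $x^1,\dots,x^K$. Let $Q$ be the measure with density
$$\mathbf 1_{\{\text{all pairs separated}\}}\prod_{p=1}^Ke^{H(x^p)-\beta^2}$$
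relative to the product of the law of $H$ and $\gamma^{\otimes K}$.

Integrating out $H$ leaves the density $\exp\sum_{p<q}\Gamma(x^p,x^q)=1+O(K^2\tau)$ on separated configurations. Thus $Q$ has mass $1+o(1)$, and its marginal on the points is within $o(1)$ of $\gamma^{\otimes K}$.

Consider the event that $|N-1|\le K^{-2}$, all points are good, and all pairs are separated. By Step 3 and a union bound using (15) and (16), it has $P$-probability $1-o(1)$. On this event $dP/dQ=N^{-K}=1+o(1)$. It follows that $\|P-Q\|_{\rm TV}\to0$.

Under $Q$, given the points, $H$ is Gaussian with covariance $\Gamma$ and mean $\sum_q\Gamma(\cdot,x^q)$. The term $q=p$ has zero gradient at $x^p$. Collect the vectors (13) at all the sample points; they have fewer than $2Km$ coordinates. By separation, their means are $O(K\tau)$, and their covariances between distinct points are $O(\tau)$. Pinsker's inequality shows that their joint law is within $O(K^2m\tau)=o(1)$ of the standard normal law.

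At good points $\nabla\tilde H=\nabla H$. So in both cases the law of $(x^p,\mathbf F(x^p))_{p\le K}$ is within $o(1)$ of one and the same law. Adding the observation noise cannot increase the distance.

*Step 5: the flow.* Let $H=H_1$ and $\phi=\log(\rho_B/\gamma)$. Then $\nabla\phi=E_B\nabla_b\tilde H$ and $\psi=\nabla_b\tilde H-\nabla\phi$. Therefore
$$T=E|\nabla_b\tilde H|^2-E|\nabla\phi|^2 .$$

By Step 4, $|\nabla_b\tilde H(x^1)|^2\ge\beta^2k$ with $P$-probability $1-o(1)$. By Markov's inequality, the first term is then at least $\beta^2k/2=\varepsilon^2m/(2k)$ with probability tending to one.

The function $b\cdot\nabla\phi-\Delta\phi$ has mean zero under $\gamma$ and mean $E|\nabla\phi|^2$ under $\rho_B$. By (4) and (14), its $L^2$ norm is at most $Cm$ under both measures. Hence
$$E|\nabla\phi|^2\le Cm\,\|\rho_B-\gamma\|_{\rm TV}^{1/2},$$
which tends to zero in probability by (17). Thus $T\ge cm/k$ with probability tending to one. ∎

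### B. A causal link at unvisited states

**Theorem IV.2.** *Let $0<\delta\le1$, with $\delta^2m$ larger than an absolute constant. There are two systems in $\mathcal M$ with the same Gaussian stationary density and with $\mathcal I\le\delta^2m/2$, such that:*

1. *in the first, $B$ is autonomous and $T=0$;*
2. *in the second, $T\ge\delta m/2$;*
3. *for either kind of data and $K\ge1$, the two laws differ in total variation by at most $CKm\,e^{-\delta^2m/24}$.*

*Proof.* Put $y=a-b-\delta z$, and let $b,z,y$ be independent standard normal vectors under $\rho$. Then
$$\mathcal I=\tfrac m2\log(1+\delta^2),\qquad\psi=\frac{a-b}{1+\delta^2}.$$

Let $\Omega(v_a,v_b,v_z)=(-v_b,v_a,0)$. For a smooth function $\eta$ define
$$\mathbf F^\eta=-\nabla V+\rho^{-1}\,\Omega\nabla\big((1-\eta)\rho\big).$$
Since $\Omega$ is antisymmetric, $\rho$ solves the stationary Fokker–Planck equation. Using $\nabla_aV=y$ and $\nabla_bV=b-y$, we find
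$$\mathbf F_B^\eta=-b+\eta\,y-\nabla_a\eta .$$

The first system has $\eta=0$. The second has
$$\eta=\delta\,\sigma_1\Big(-\frac{y\cdot z}{\delta m}\Big)\,\sigma_2\Big(\frac{|\mathbf x|^2}m\Big).$$
Here $\sigma_1,\sigma_2$ are fixed smooth functions with values in $[0,1]$. The function $\sigma_1$ is $0$ below $1/2$ and $1$ above $3/4$. The function $\sigma_2$ is $1$ below $10$ and $0$ above $11$.

We have $|\nabla\eta|\le C/\sqrt m$ and $\|\nabla^2\eta\|_{\rm op}\le C$, and $|\nabla V|\le C\sqrt m$ on the support of $\eta$. So $\mathbf F^\eta$ is Lipschitz with an absolute constant.

Under $\nu$, the vectors $a-b\sim N(0,(1+\delta^2)\mathrm{Id})$, $b$ and $z$ are independent. Thus $y\cdot z$ has mean $-\delta m$, the mean of $|\mathbf x|^2$ is at most $5m$, and both have variance $O(m)$. By Chebyshev's inequality, $\eta=\delta$ and $\nabla\eta=0$ outside a set of $\nu$-measure $O(1/(\delta^2m))$.

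Now $\int b\cdot\psi\,d\nu=0$ and $\int y\cdot\psi\,d\nu=m$. Bounding the exceptional set by Cauchy–Schwarz gives
$$T=\delta m\,\Big(1+O\big((\delta^2m)^{-1/2}\big)\Big)\ge\delta m/2 .$$

The two drifts agree outside $U=\{y\cdot z\le-\delta m/2\}$. Let $\Phi=\exp(-\delta\,y\cdot z/4)$. Then $\Phi\ge e^{\delta^2m/8}$ on $U$, whereas
$$E\Phi^2=(1-\delta^2/4)^{-m/2}\le e^{\delta^2m/6}.$$
Hence $\rho(U)\le e^{-\delta^2m/24}$, which settles the case of ensemble data.

For a stationary record, drive both systems with the same initial state and the same noise. Their paths agree until they enter $U$. The generator $\mathcal L$ of the first system satisfies $|\mathcal L\Phi|\le C(m+|\mathbf x|^2)\Phi$. Dynkin's formula, stopped on entering $U$ and localized, gives
$$e^{\delta^2m/8}\,\mathbb P(\text{the path enters }U\text{ by time }K)\le E\Phi+K\,E|\mathcal L\Phi|\le CKm\,e^{\delta^2m/12}.\qquad∎$$

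With $\delta=1$, formula (1) assigns a flow of order $m$ to the second system. Yet, with overwhelming probability, $B$ follows exactly the path of an autonomous process for an exponentially long time.

The upper and lower bounds now combine. Let $\mathcal M_{\rm add}$ be the additively coupled systems in $\mathcal M$, and let $\mathcal M_\iota$ be the systems in $\mathcal M$ with $\mathcal I\le\iota m$.

**Theorem IV.3.** *Let $\kappa\ge\kappa_0$, let $n=3m$ be large, and let $n\le K\le\exp(n^{1/3})$ and $0\le\iota\le1$. For ensemble data, with the infimum taken over all estimators,*
$$\inf_{\hat T}\sup_{\mathcal M_{\rm add}}\frac{\mathbb E|\hat T-T|}m\ \asymp\ \inf_{\hat T}\sup_{\mathcal M}\frac{\mathbb E|\hat T-T^*|}m\ \asymp\ \frac{\log n}{\log K},$$
$$\inf_{\hat T}\sup_{\mathcal M_\iota}\frac{\mathbb E|\hat T-T|}m\ \asymp\ \frac{\log n}{\log K}+\sqrt\iota .$$
*The estimator of Theorem III.3 attains all three rates. The rates are unchanged if only stationary systems are admitted.*

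*Proof.* The upper bounds are given by Theorem III.3.

An estimator whose error is much smaller than the gap in Theorem IV.1 would distinguish the two distributions there. Those systems have $T=T^*$ and belong to all three classes. This gives the lower bound $c\log n/\log K$ in each case.

It remains to treat $\sqrt\iota\ge\log n/\log K$. Then $\iota m\ge\frac13n^{1/3}(\log n)^2$, so $Km\,e^{-\iota m/24}\to0$. Theorem IV.2 with $\delta=\sqrt\iota$ gives the lower bound $c\sqrt\iota$. ∎

## V. Summary

We have determined the order of the optimal error for the bulk information flow in a large nonlinear network. The main results are collected here.

For every system in $\mathcal M$, the moment formula
$$T^{(k)}=\sum_{i\in B}E\big[f_is_i-\partial_if_i\big],$$
with $f_i$ and $s_i$ given by (8) and (9), approximates the projected flow $T^*$ within $C/k$ per node. Its sample version has error $O(\log n/\log K)$ per node, from an ensemble or from a single stationary record. For ensemble data no method has a smaller order of error.

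When the coupling is additive, $T^*$ is the flow $T$ of [1]. This includes every two-part system and every pairwise network. For general coupling, the optimal error for $T$ has the further term $\sqrt{\mathcal I/m}$, which observation of the whole system does not remove at subexponential cost. In that case $T^*$ is a natural substitute. It is the flow of the additive part of the drift, and its weight is the smallest one consistent with nil causality and with the two-subsystem formula.

Three limitations remain. The noise is additive, and the density is within a bounded factor of a strongly log-concave one. The constants have not been optimized. Finally, for a single continuous record we have proved the upper bounds and the obstruction of Theorem IV.2, but not the lower bound $\log n/\log K$; such a record might allow a faster rate.
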